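\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Descent Inequality is Enough for Modernized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modernized Dual Averaging (MDA) is a stochastic optimizer that combines dual averaging with momentum. Jelassi and Defazio gave a convergence bound for it on smooth non-convex problems, assuming bounded iterates. Their argument imports a Lyapunov theorem for SGD with momentum and tracks its Lyapunov function across a sequence of changing objectives. We give a short, self-contained proof that applies one deterministic descent inequality to each of the two sequences of the method. It yields their bound with the same constants, for every horizon and momentum parameter that they allow. It also shows that the boundedness assumption and the terms involving the radius can be deleted.
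\end{abstract}

\section{Introduction}
Dual averaging \citep{nesterov2009} builds each iterate from a rescaled sum of all past gradients. The rescaling pulls the iterate towards the initial point, and on a non-convex objective this pull may point uphill. MDA \citep{jelassi2020} also averages the iterates, following \citet{nesterov2015}, so its gradients are evaluated at a point that lags behind the dual averaging iterate. A convergence proof has to control both the pull and the lag.

Theorem 3.1 of \citet{jelassi2020} bounds the average squared gradient norm of MDA. Its proof treats the lag with a Lyapunov theorem of \citet{defazio2020} and the pull with an assumed bound on the iterates. We show that one elementary inequality handles both. Along the dual averaging iterates, it bounds the gradients in terms of the lag. Along the averaged iterates, it bounds the lag.

\subsection*{Contributions}
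\begin{itemize}
\item[--] \textit{A short proof of the full theorem}: We use no convergence result for momentum methods and construct no joint Lyapunov function. The only outside fact is the quadratic upper bound for a function with Lipschitz gradient. The changing regularization is dealt with once, by a summation by parts.
\item[--] \textit{No bound on the iterates}: The radius $R$ never enters the argument. This removes the term of order $R^2\log(T)/\sqrt T$ from the original bound and leaves a rate of $O(1/\sqrt T)$.
\end{itemize}

\subsection*{Related Work}

\paragraph{Dual averaging without convexity.}
The interpretation of the pull as a decaying quadratic penalty comes from \citet{jelassi2020}, and we know of no later proof of their theorem. The closest work is \citet{liu2026}, who analyze non-convex dual averaging without bounded iterates. They keep the non-negative term produced by the decay of the penalty and use it to absorb the gradient of the penalty (see their Lemma 4.2 in the arXiv version). We borrow this idea. Their method has equal gradient weights and no momentum, and their rate is $O(1/T+\sigma\log(T)/\sqrt T)$, so their result does not contain the theorem considered here. \citet{pethick2026} study an optimistic extension of MDA, with an analysis for convex losses.

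\paragraph{Momentum without convexity.}
Measuring descent along the un-averaged sequence is standard \citep{yan2018,liu2020}. Counting the gradients at both sequences follows \citet{defazio2020}, whose Lyapunov function combines the two objective values with a squared displacement. Bounding the displacements separately, by the decrease of the objective, appears in \citet[Lemmas 3.1 and 4.1]{mai2020}. What we add is that, for MDA, both estimates follow from the same penalized inequality with the required constants.

\paragraph{The original argument.}
Our proof also avoids two gaps in Appendix B.2 of \citet{jelassi2020}. First, with momentum, MDA evaluates the loss gradient and the penalty gradient at different points. It is therefore not exactly the momentum method to which the imported theorem applies. Second, the passage from penalized to unpenalized gradients records the penalty weight $\alpha_k$ where the inequality invoked gives $\alpha_k^2$. Since $\alpha_k$ has order $\sqrt T/(k+1)$, restoring the square leaves an error of order $R^2$ that does not decay with $T$. The theorem itself is nevertheless true, as we show below.

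\section{Descending under a decaying penalty}\label{sec:descent}

The goal is to find a near-stationary point of $f(x)=\E_{\xi\sim P}[f(x,\xi)]$ over $\R^n$. Norms are Euclidean and logarithms are natural. Throughout, $\nabla f$ is $L$-Lipschitz, which implies \citep[Lemma 1.2.3]{nesterov2004}
\begin{equation}\label{eq:smooth}
f(y+d)-f(y)\le\ip{\nabla f(y)}{d}+\frac L2\|d\|^2\qquad\text{for all }y,d\in\R^n.
\end{equation}

\paragraph{The method.}
Fix a stepsize $\eta>0$, a momentum parameter $c\in(0,1]$ and a point $x_0$. Set $z_0=x_0$, $s_{-1}=0$, $\beta_k=\sqrt{k+1}$ and $\lambda_k=\eta\sqrt{k+1}$. At step $k\ge0$, MDA draws an independent sample $\xi_k\sim P$, computes $g_k=\nabla f(x_k,\xi_k)$ and updates
\[
s_k=s_{k-1}+\lambda_kg_k,\qquad z_{k+1}=x_0-s_k/\beta_k,\qquad x_{k+1}=(1-c)x_k+cz_{k+1}.
\]
After a translation we may take $x_0=0$. Eliminating $s_k$ gives
\begin{equation}\label{eq:z}
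z_{k+1}=(1-a_k)z_k-\eta g_k,\qquad a_k:=1-\rho_k,\qquad \rho_k:=\sqrt{\tfrac{k}{k+1}}\qquad(k\ge1).
\end{equation}
Since $z_0=0$, the recursion also holds at $k=0$ for any value of $a_0$. We choose $a_0:=1/2$.

\paragraph{The penalty weights.}
For $k\ge1$,
\begin{equation}\label{eq:a}
0<a_k\le\frac1{2k+1},\qquad a_k\le\frac12\log\frac{k+1}{k},\qquad a_{k-1}-a_k\ge2a_k^2 .
\end{equation}
The first bound follows from $1/a_k=k+1+\sqrt{k(k+1)}$, and the second from $1-\rho_k\le-\log\rho_k$. The third holds for $k=1$ because $a_1<0.3$, and for $k\ge2$ because
\[
a_{k-1}-a_k=\frac{\rho_k^2-\rho_{k-1}^2}{\rho_k+\rho_{k-1}}\ge\frac1{2k(k+1)}\ge\frac{2}{(2k+1)^2}.
\]

\paragraph{The descent inequality.}
The next statement holds for an arbitrary sequence of points.

\begin{proposition}\label{prop:descent}
Let $y_0=0$ and $y_1,\dots,y_N\in\R^n$, with $N\ge1$. Put $\theta_k=\eta L+a_k$ and
\[
D_k(y):=\ip{\eta\nabla f(y_k)+a_ky_k}{y_{k+1}-y_k}+\frac{\theta_k}2\|y_{k+1}-y_k\|^2-\|a_ky_k\|^2 .
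\]
Then $\eta\big(f(y_N)-f(y_0)\big)\le\sum_{k=0}^{N-1}D_k(y)$.
\end{proposition}

\begin{proof}
Using \eqref{eq:smooth} and expanding $\|y_{k+1}\|^2$ around $y_k$,
\[
\eta\big(f(y_{k+1})-f(y_k)\big)+\frac{a_k}2\big(\|y_{k+1}\|^2-\|y_k\|^2\big)\le D_k(y)+\|a_ky_k\|^2 .
\]
Sum over $k$. The claim follows because $y_0=0$ and \eqref{eq:a} give
\[
\sum_{k=0}^{N-1}\frac{a_k}2\big(\|y_{k+1}\|^2-\|y_k\|^2\big)
=\frac{a_{N-1}}2\|y_N\|^2+\sum_{k=1}^{N-1}\frac{a_{k-1}-a_k}2\|y_k\|^2
\ge\sum_{k=0}^{N-1}\|a_ky_k\|^2 .\qedhere
\]
\end{proof}

The negative term $-\|a_ky_k\|^2$ in $D_k(y)$ takes the place of a bound on the iterates. The summation by parts that produces it is familiar from the classical proof of Hardy's inequality \citep{hardy1952}.

\section{Convergence analysis}\label{sec:convergence}

We keep the oracle model of \citet{jelassi2020}.

\begin{assumption}[Gradient oracle]\label{ass:oracle}
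For every $x\in\R^n$,
\[
\E_{\xi\sim P}[\nabla f(x,\xi)]=\nabla f(x)\qquad\text{and}\qquad\E_{\xi\sim P}\|\nabla f(x,\xi)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that $\nabla f$ is $L$-Lipschitz and that Assumption~\ref{ass:oracle} holds. Let $c\in(0,1]$, let $T\ge L^2/c^2$ be a positive integer, and run MDA with $\eta=1/\sqrt T$. Define
\[
G:=\sum_{k=0}^T\E\big[\|\nabla f(x_k)\|^2+\|\nabla f(z_k)\|^2\big],\qquad
\alpha_T:=\sqrt T\left(1-\frac{\sqrt{T+1}}{\sqrt{T+2}}\right).
\]
Then
\begin{equation}\label{eq:main}
\begin{split}
\frac G{2T}\le{}&\frac{2\big(f(x_0)-\E f(z_{T+1})\big)}{\sqrt T}
+2\left(\frac1c-1\right)\frac{(L+\alpha_T)\big(f(x_0)-\E f(x_T)\big)}{T}\\
&+2\left(\frac L{\sqrt T}+\frac{\log(T+1)}T\right)\sigma^2 .
\end{split}
\end{equation}
In particular, if $f$ has minimum $f^*$, then for every $R\ge0$,
\begin{equation}\label{eq:original}
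\begin{split}
\frac G{2T}\le{}&\frac{2\big((f(x_0)-f^*)-\E[f(z_{T+1})-f^*]\big)}{\sqrt T}\\
&+2\left(\frac1c-1\right)\frac{(L+1)(f(x_0)-f^*)-(L+\alpha_T)\E[f(x_T)-f^*]}{T}\\
&+2\left[\left(\frac L{\sqrt T}+\frac{\log(T+1)}T\right)\sigma^2
+\left(\frac{L\log T}T+\frac{2\log T}{\sqrt T}\right)R^2\right].
\end{split}
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem 3.1 of \citet{jelassi2020}, with the expectation on the left, which is implicit there, written out. As in that statement, $z_{T+1}$ is obtained by one further update. There, $R$ bounds the distance of the iterates from $x_0$. Here no such bound is assumed and one may take $R=0$. The complete proof occupies Appendix~\ref{sec:proof}.

\section{Conclusion}
The non-convex guarantee for MDA follows from two applications of Proposition~\ref{prop:descent}. Bounded iterates are unnecessary because the penalty weights satisfy $a_{k-1}-a_k\ge2a_k^2$, so their decay pays for the pull towards the initial point. Like the original theorem, our result concerns constant $\eta$ and $c$, and does not cover the schedules used in practice.

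\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Notation.}
We keep $x_0=z_0=0$. The hypothesis on $T$ says that $\eta L\le c$. Write $\E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$, which determine $x_k$ and $z_k$. All expectations below are finite, since the iterates are linear combinations of the square-integrable $g_j$ and $|f|$ grows at most quadratically. Set
\[
e_k:=z_k-x_k,\qquad S:=\sum_{k=0}^T\E\|e_k\|^2,\qquad A_N:=\sum_{k=0}^{N-1}a_k .
\]

\paragraph{Descent along $z$ bounds the gradients.}
Fix $k$ and write $p=\eta\nabla f(x_k)$, $q=\eta\nabla f(z_k)$, $u=a_kz_k$ and $\theta=\theta_k\in[0,3/2]$. By \eqref{eq:z}, $z_{k+1}-z_k=-(\eta g_k+u)$, so Assumption~\ref{ass:oracle} gives
\begin{align*}
\E_kD_k(z)&\le-\ip{q+u}{p+u}+\tfrac\theta2\big(\eta^2\sigma^2+2\ip pu+\|u\|^2\big)-\|u\|^2\\
&=-\ip pq-\ip qu-(1-\theta)\ip pu-\big(2-\tfrac\theta2\big)\|u\|^2+\tfrac\theta2\eta^2\sigma^2 .
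\end{align*}
Use $-\ip qu\le\frac14\|q\|^2+\|u\|^2$ and $-(1-\theta)\ip pu\le\frac14\|p\|^2+(1-\theta)^2\|u\|^2$. The coefficient of $\|u\|^2$ becomes $\theta(\theta-\frac32)\le0$, and we drop that term. Since $-2\ip pq=\|p-q\|^2-\|p\|^2-\|q\|^2$, we are left with
\[
\E_kD_k(z)\le-\tfrac14\big(\|p\|^2+\|q\|^2\big)+\tfrac12\|p-q\|^2+\tfrac\theta2\eta^2\sigma^2 .
\]
Here $\|p-q\|^2\le\eta^2L^2\|e_k\|^2\le\eta Lc\|e_k\|^2$. Taking expectations in Proposition~\ref{prop:descent} with $y=z$ and $N=T+1$ yields
\begin{equation}\label{eq:grad}
\frac{\eta^2}4G\le\eta\big(f(x_0)-\E f(z_{T+1})\big)+\frac{\eta L}2\,cS+\frac{\eta^2\sigma^2}2\big(\eta L(T+1)+A_{T+1}\big).
\end{equation}

\paragraph{Descent along $x$ bounds the lag.}
Fix $k$ and write $a=a_k$, $w=z_{k+1}-x_k$ and $v=\E_kw$. The updates give
\[
x_{k+1}-x_k=cw,\qquad e_{k+1}=(1-c)w,\qquad w=(1-a)e_k-(\eta g_k+ax_k).
\]
The last identity implies $\eta\nabla f(x_k)+ax_k=(1-a)e_k-v$. It also shows that the conditional variance of $w$ is that of $\eta g_k$, so $\|v\|^2\ge\E_k\|w\|^2-\eta^2\sigma^2$. Using $2\ip{e_k}v\le\|e_k\|^2+\|v\|^2$ and $c\theta_k\le c^2+a$, we get
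\begin{align*}
\tfrac2c\,\E_kD_k(x)&\le2\ip{(1-a)e_k-v}{v}+c\theta_k\E_k\|w\|^2\\
&\le\|e_k\|^2-(1+a)\|v\|^2+(c^2+a)\E_k\|w\|^2\\
&\le\|e_k\|^2-(1-c^2)\E_k\|w\|^2+(1+a)\eta^2\sigma^2 .
\end{align*}
Multiply by $(1-c)/2\ge0$ and substitute $e_{k+1}=(1-c)w$:
\[
\Big(\frac1c-1\Big)\E_kD_k(x)\le\frac{1-c}2\|e_k\|^2-\frac{1+c}2\E_k\|e_{k+1}\|^2+\frac{1-c}2(1+a_k)\eta^2\sigma^2 .
\]
Take expectations and sum over $0\le k<T$. As $e_0=0$, the first two terms on the right sum to at most $-cS$. Proposition~\ref{prop:descent} with $y=x$ and $N=T$ therefore yields
\begin{equation}\label{eq:lag}
cS\le\eta\Big(\frac1c-1\Big)\big(f(x_0)-\E f(x_T)\big)+\frac{\eta^2\sigma^2}2(1-c)(T+A_T).
\end{equation}

\paragraph{Collecting the constants.}
Since $S\ge0$, we may enlarge the coefficient $\eta L/2$ in \eqref{eq:grad} to $\eta(L+\alpha_T)=\eta L+a_{T+1}$. Insert \eqref{eq:lag}, multiply by $2$ and use $\eta^2=1/T$. The result is \eqref{eq:main} with its last term replaced by $K\sigma^2/T$, where
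\[
K=\eta L(T+1)+A_{T+1}+b\,(T+A_T),\qquad b=(\eta L+a_{T+1})(1-c).
\]
It remains to check that $K\le2\eta LT+2\log(T+1)$. We have both $b\le\eta L+a_{T+1}$ and $b\le(c+\frac15)(1-c)\le0.36$. Applying these to the two parts of $T+A_T=(T-1)+(1+A_T)$ gives
\[
K-2\eta LT\le A_{T+1}+(T-1)a_{T+1}+0.36\,(1+A_T).
\]
Let $\tau=\log\frac{T+1}2\ge0$. By \eqref{eq:a} and $a_0+a_1<0.8$,
\[
(T-1)a_{T+1}\le\sum_{k=2}^Ta_k\le\frac\tau2,\qquad
A_{T+1}\le0.8+\frac\tau2,\qquad
A_T\le\frac12+\log\sqrt T\le\frac12+\tau .
\]
Hence $K-2\eta LT\le1.34+1.36\,\tau\le2\log2+2\tau=2\log(T+1)$, which proves \eqref{eq:main}.

Finally, the right side of \eqref{eq:original} exceeds that of \eqref{eq:main} by the non-negative $R^2$ term plus $\frac2T(\frac1c-1)(1-\alpha_T)(f(x_0)-f^*)$. The latter is also non-negative, because $\alpha_T=\sqrt T\,a_{T+1}\le\sqrt T/(2T+3)<1$. \qed

\end{document}
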